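# THE COST OF EXACT FEASIBILITY IN CONSTRAINED MIXED-INTEGER OPTIMAL CONTROL: A SHARP AVERAGE-CASE EXPONENT AND A GAP OF PROBABILITY ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mixed-integer optimal control problems with vanishing constraints, rounding a relaxed solution gives ε-feasible binary controls [Kirches, Lenders, and Manns, SIAM J. Control Optim., 58 (2020)]. An example of Cesari shows that exact feasibility can leave a positive integrality gap. We determine what exact feasibility costs on average. We consider smooth dynamics, Lipschitz path constraints, a bounded objective, an arbitrary closed target set, and free switching times. We average over the initial time, the initial state, and the level of the path constraints. Suppose that the modes admissible at the initial point span space-time by Lie brackets of length at most $s\ge2$. Then a rounding scheme gives exactly feasible controls with $K$ switches and a mean integrality gap of $\mathcal O(K^{-2/s})$, where failure to find such a control counts as a fixed loss. No normality assumption is needed. For every $s\geq 2$, no larger exponent holds in all state dimensions, even for polynomial dynamics and compact targets. Without the rank condition, the gap need not close at all. We construct a problem with polynomial, bracket generating dynamics and a closed target of Nikodym type in which vanishing constraints cause an integrality gap of one for almost all data in a box.

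**Key words.** Optimal Control, Mixed-Integer Optimization, Vanishing Constraints, Relaxation Gap, Lie Brackets, Nikodym Sets

**AMS subject classifications.** 49J45, 49M25, 93B03, 93C30, 28A75

## 1. Introduction.

We study mixed-integer optimal control problems with a mode-dependent path constraint and a terminal constraint:

$$
\text{(MIOCP)}\qquad\left\{
\begin{array}{lll}
\min\limits_{x,v} & \phi(x(T))\\
\text{s.t.} & \dot x(t)=f(t,x(t),v(t)) & \text{a.e. } t\in[t_0,T]\\
& v(t)\in\Omega & \text{a.e. } t\in[t_0,T]\\
& a\le c(t,x(t),v(t)) & \text{a.e. } t\in[t_0,T]\\
& x(t_0)=x^0,\quad x(T)\in S.
\end{array}\right.
$$

Here $\Omega$ is a finite set of modes and $S\subseteq\mathbb R^n$ is closed. The function $c$ is scalar. Several inequalities, including pure state constraints, can be merged into it by taking their minimum. We call $p=(t_0,x^0,a)$, with $t_0<T$, the *data* of the problem. For autonomous problems, varying $t_0$ is the same as varying the length of the horizon.

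A standard approach to (MIOCP) is to convexify with respect to $v$, solve the relaxed problem, and round. Sager, Bock, and Diehl [19] proved that sum-up rounding causes a state error of the order of the grid size. Kirches, Lenders, and Manns [12] extended the approach to constraints that depend on the mode; see also [14]. They approximate every relaxed feasible point by binary controls that violate the constraints by at most $\varepsilon$.

Section 4 of [12] asks when this loss of feasibility can be avoided. It recalls an example of Cesari [7] in which the relaxed problem has value $0$, while the only exactly feasible integer control has value $1$. Exact feasibility is obtained in [12] for mode constraints that do not depend on the state.

The general theory of such gaps rests on normality. A gap forces a minimizer to be an abnormal extremal; see Warga [21], Palladino and Vinter [18], Palladino and Rampazzo [17], and, with state constraints, Fusco and Motta [10]. Augier, Korda, and Rios-Zertuche give further sufficient conditions for the absence of gaps [2], and examples of gaps caused by state constraints [3]. Henrion and Korda [11] assume that relaxation does not change the volume of the set of feasible initial states. Barilari and Boarotto [4] prove regularity of certain value functions on open dense sets. To our knowledge, no bound is available on the number of switches needed for exact feasibility under general target and vanishing constraints when abnormal minimizers are allowed.

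**Contributions.** Cesari's example excludes a bound that holds for all data. We prove a bound on average, determine its exponent, and show that vanishing constraints can destroy it.

- *An exactly feasible rounding scheme:* In Section 3 we round backward in time and absorb the error in a short initial layer. The scheme solves one relaxed problem and one system of $n$ equations.
- *Upper bound:* Assume that the modes admissible at the initial point satisfy a Lie rank condition of step $s\ge2$. In Section 4 we show that the integrality gap with $K$ freely placed switches, averaged over the data, is $\mathcal O(K^{-2/s})$. The constant does not depend on the target or on the normalized objective.
- *Tightness:* Section 5 introduces a family of examples. In Section 6 we use it to prove a lower bound of order $K^{-2/s-\eta}$, for every $s\ge2$ and $\eta>0$. The dynamics are polynomial, the target is a compact set of Cantor type, and the state dimension depends on $\eta$.
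- *A gap of probability one:* In Section 7 we show that a rank condition on the set of *all* modes is not enough. With polynomial dynamics and a suitable closed target, vanishing constraints produce Cesari's gap for almost all data in a box, even against measurable binary controls.

The classical tools that we use are credited where they appear. Section 8 lists what remains open.

**Notation.** We write $\|\cdot\|$ for the maximum norm and measure distances in it. The Lebesgue measure of $A$ is $|A|$, and $M:=|\Omega|$ is the number of modes. As in [12], $\mathbb S^M$ is the set of unit coordinate vectors of $\mathbb R^M$. A binary control with at most $K$ switches consists of at most $K+1$ *pieces*, which are intervals on which one mode is used.

## 2. Partial Outer Convexification and Exact Constraints.

Let $\Omega=\{v^1,\dots,v^M\}$, and put $f_i:=f(\cdot,\cdot,v^i)$ and $C_i:=c(\cdot,\cdot,v^i)$.

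**Assumption 2.1.** *The functions $f_i$ are smooth and bounded, and each of their derivatives is bounded. The functions $C_i$ are Lipschitz continuous. The set $S$ is closed, and $\phi:S\to[0,1]$ is lower semicontinuous.*

The bounds matter only on the region that trajectories visit. In our polynomial examples this region is bounded, and the modes are understood to be cut off outside a larger ball.

**Definition 2.2 (Relaxed and Binary Problems).** *For data $p=(t_0,x^0,a)$, the relaxed problem is*

$$
\text{(RC-VC)}\qquad\left\{
\begin{array}{lll}
\min\limits_{x,\alpha} & \phi(x(T))\\
\text{s.t.} & \dot x(t)=\sum_{i=1}^M\alpha_i(t)f_i(t,x(t)) & \text{a.e.}\\
& 0\le\big(C_i(t,x(t))-a\big)\,\alpha_i(t) & \text{a.e., } 1\le i\le M\\
& \alpha(t)\in\operatorname{conv}(\mathbb S^M) & \text{a.e.}\\
& x(t_0)=x^0,\quad x(T)\in S.
\end{array}\right.
$$

*Its infimum is $V(p)$. The infimum over measurable binary controls $\omega(t)\in\mathbb S^M$ is $V_{\rm bin}(p)$, and the infimum over binary controls with at most $K$ switches is $V_K(p)$. An infeasible problem is assigned the value $2$.*

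We call the inequalities the *vanishing constraints at level $a$*. The binary problem is equivalent to (MIOCP), and $V\le V_{\rm bin}\le V_K$. No violation of any constraint is tolerated in these values. If the relaxed problem is feasible and no control with $K$ switches is, then $V_K-V\ge1$.

**Lemma 2.3.** *The functions $V$ and $V_K$ are lower semicontinuous, and their infima are attained whenever the problems are feasible.*

*Proof.* Take convergent data and corresponding feasible controls, extended to a common interval. Along a subsequence, the controls converge weakly$^*$ and the trajectories converge uniformly. The vanishing constraints pass to the limit, since one factor converges uniformly and the other weakly$^*$. A bound on the number of switches passes to the limit as well. Closedness of $S$ and lower semicontinuity of $\phi$ give both claims. □

Let $X_i:=\partial_t+f_i$, viewed as a vector field on $\mathbb R^{1+n}$. The fields themselves count as brackets of length one.

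**Definition 2.4 (Rank Condition).** *The data $p=(t_0,x^0,a)$ satisfy the* rank condition of step $s$ *if the Lie brackets of length at most $s$ of the fields*

$$X_i,\qquad i\in\mathcal F(p):=\{i\mid C_i(t_0,x^0)>a\},$$

*span $\mathbb R^{1+n}$ at $(t_0,x^0)$.*

This condition involves finitely many derivatives at the initial point. It requires no knowledge of an optimal trajectory.

## 3. An Exactly Feasible Rounding Scheme.

The scheme has two parts. Backward rounding keeps the terminal state and moves the initial state slightly. An initial layer then removes this displacement.

For a control $\alpha$ on an interval $J$, define

$$I_i(\alpha):=\int_J\alpha_i(t)\,dt,\qquad I_{ij}(\alpha):=\iint_{t,t'\in J,\ t'<t}\alpha_i(t')\alpha_j(t)\,dt'\,dt .$$

The first lemma is a form of Stoll's bound on the number of pieces of paths in two-step nilpotent groups [20]. We include the short proof.

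**Lemma 3.1 (Matching Iterated Integrals).** *For every relaxed control $\alpha$ on $J$, there is a binary control $\omega$ on $J$ with at most $M^2$ pieces and the same integrals $I_i$ and $I_{ij}$.*

*Proof.* First let $\alpha$ be binary with finitely many pieces. Fix a mode $i$. Keep the order of the pieces and the durations of the pieces of all other modes. Then $I_i$ and the $I_{ij}$ with $j\ne i$ are $M$ linear functions of the durations of the $i$-pieces. By Carathéodory's theorem for cones, their values are also attained by nonnegative durations of which at most $M$ are nonzero.

This change preserves the total duration. It preserves all other integrals, because $I_{ji}=I_iI_j-I_{ij}$, $I_{ii}=I_i^2/2$, and integrals not involving $i$ are unaffected. Treating each mode in turn leaves at most $M^2$ pieces.

A general $\alpha$ is a weak$^*$ limit of binary controls with finitely many pieces, and the integrals converge along such a sequence. The set of values of the integrals over controls with at most $M^2$ pieces is compact, so it contains the limit. □

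In particular, $\omega$ uses only modes with $I_i(\alpha)>0$. This is the admissibility rule introduced in [12, Def. 5.4].

**Lemma 3.2 (Backward Rounding).** *For every $H>0$ there is $c_1>0$ with the following property. Let $0<T-t_1\le H$ and $N\in\mathbb N$. Let $(\bar x,\alpha)$ be a relaxed trajectory on $[t_1,T]$ that satisfies the vanishing constraints at level $a+c_1/N$. Then there is a binary control with at most $M^2N$ pieces whose trajectory $y$ with $y(T)=\bar x(T)$ satisfies the vanishing constraints at level $a$, and*

$$\|y(t_1)-\bar x(t_1)\|\le c_1N^{-2}.$$

*Proof.* Divide $[t_1,T]$ into $N$ intervals of equal length $h\le H/N$, and apply Lemma 3.1 on each. Over one interval, the flow of $\dot q=\sum_i\alpha_iX_i(q)$ has the expansion

$$q\ \mapsto\ q+\sum_iI_iX_i(q)+\sum_{i,j}I_{ij}\,DX_j(q)X_i(q)+\mathcal O(h^3),$$

uniformly in $q$ and in the control. The flows of $\alpha$ and $\omega$ therefore differ by $\mathcal O(h^3)$. Their inverses have Lipschitz constant $e^{\mathcal O(h)}$. Hence the errors $e_k$ between $y$ and $\bar x$ at the grid points satisfy

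$$e_N=0,\qquad e_{k-1}\le e^{\mathcal O(h)}\big(e_k+\mathcal O(h^3)\big),$$

and so $e_k=\mathcal O(h^2)$ for all $k$.

Suppose that $\omega$ uses mode $i$ at time $t$. Then $I_i(\alpha)>0$ on the same interval, so this interval contains a time $t'$ with $C_i(t',\bar x(t'))\ge a+c_1/N$. Both $|t-t'|$ and $\|y(t)-\bar x(t')\|$ are $\mathcal O(h)$. For large $c_1$, Lipschitz continuity gives $C_i(t,y(t))\ge a$. □

For the initial layer we use Krener's theorem [13], [1, Thm. 8.1]: for a bracket generating family of smooth vector fields, the set reached from a point by following the fields successively for positive times has nonempty interior. Combining this theorem with an approximation argument is classical; see [1, Ch. 8]. We need a quantitative version with prescribed duration. It is a one-sided analogue of the ball estimates in [15].

**Lemma 3.3 (Initial Layer).** *Let $\bar p$ satisfy the rank condition of step $s$. There are a bounded open neighborhood $U$ of $\bar p$, constants $c_2,r_0>0$ and $m\in\mathbb N$, and diffeomorphisms $\Phi_r$ of $\mathbb R^{1+n}$ for $0<r\le r_0$, with the following properties.*

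1. *The map $\Phi_r$ advances time by $r$. The map $\Phi_r^{-1}-\mathrm{id}$ and its derivative are uniformly $\mathcal O(r)$.*
2. *Let $(t_0,x^0,a)\in U$ and $\Phi_r(t_0,x^0)=(t_0+r,x^1)$. Then $t_0+r<T$. Every $y$ with $\|y-x^1\|\le c_2r^s$ is reached from $x^0$ at time $t_0+r$ by a binary control with at most $m$ pieces that satisfies the vanishing constraints at level $a$.*

*Proof.* *Choice of a switching sequence.* Let $\mathcal A$ be the free associative algebra on symbols $Y_i$, $i\in\mathcal F(\bar p)$, with all terms of degree above $s$ set to zero. Let $\mathfrak g\subset\mathcal A$ be the Lie algebra generated by the $Y_i$. As left-invariant fields, the $Y_i$ are bracket generating on the Lie group $\exp\mathfrak g$. By the theorems of Krener and Sard, one of the countably many maps

$$g:(0,\infty)^m\to\exp\mathfrak g,\qquad g(\tau)=e^{\tau_1Y_{i_1}}\cdots e^{\tau_mY_{i_m}},$$

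is a submersion at some point $\tau^\circ$. Scaling all $Y_i$ by one positive factor is an automorphism, so we may assume $\sum_k\tau_k^\circ=1$. On a compact neighborhood of $0$ in $\mathfrak g$ there is then a smooth map $Z\mapsto\tau(Z)\in(0,\infty)^m$ with

$$g(\tau(Z))=g(\tau^\circ)\,e^Z.\tag{3.1}$$

Let $\Psi(\tau,q)$ be the point reached from $q$ by following $X_{i_1},\dots,X_{i_m}$ for the times $\tau_1,\dots,\tau_m$. We set $\Phi_r:=\Psi(r\tau^\circ,\cdot)$, which has property 1.

*Expansion of the endpoint.* Let $\pi_r$ map a monomial of degree at most $s$ to the differential operator obtained by replacing each $Y_i$ by $rX_i$, and extend $\pi_r$ linearly to $\mathcal A$. Taylor's formula gives

$$\Psi(r\tau,q)=\big(\pi_r(g(\tau))\,\mathrm{id}\big)(q)+\mathcal O(r^{s+1})\tag{3.2}$$

uniformly for bounded $\tau$. Write $\equiv$ for equality up to $r^{s+1}$ times a bounded linear combination of finitely many products of the $X_i$. For bounded $u,u'\in\mathcal A$ we have $\pi_r(uu')\equiv\pi_r(u)\pi_r(u')$.

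Choose $n+1$ brackets $X_B$ of lengths $|B|\le s$ that are linearly independent near $(\bar t_0,\bar x^0)$. Let $Y_B\in\mathfrak g$ be the corresponding formal brackets. For $q=(t_0,x^0)$ near this point and $v\in\mathbb R^n$, define coefficients $v_B$ and an element $Z\in\mathfrak g$ by

$$\sum_Bv_BX_B(q)=(0,v),\qquad Z:=\sum_Br^{s-|B|}v_BY_B .$$

There is $c_2>0$, independent of $q$ and of $r\le1$, such that $\tau(Z)$ is defined whenever $\|v\|\le2c_2$. We have $\pi_r(Z)=r^s\sum_Bv_BX_B$, so $\pi_r(Z^k)\equiv0$ for $k\ge2$. Since $g(\tau^\circ)$ has constant term $1$, it follows that

$$\pi_r\big(g(\tau^\circ)e^Z\big)\equiv\pi_r(g(\tau^\circ))+r^s\sum_Bv_BX_B .$$

Together with (3.1) and (3.2), this gives

$$\Psi(r\tau(Z),q)=\Phi_r(q)+r^s(0,v)+\mathcal O(r^{s+1}).\tag{3.3}$$

*Exact duration.* Comparing terms of degree one in (3.1) gives

$$\sum_k\tau_k(Z)=1+r^{s-1}\sum_{|B|=1}v_B.$$

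The last sum is the time component of $\sum_Bv_BX_B(q)$, which is zero. So the control with durations $r\tau(Z)$ lasts exactly $r$.

*Exact endpoint.* By (3.3), this control ends at $x^1+r^se(v)$, where $e$ is continuous and $\|e(v)-v\|\le c_2$ for small $r$. Let $\|u\|\le c_2$. The map $v\mapsto u+v-e(v)$ sends the ball $\|v\|\le2c_2$ into itself. By Brouwer's theorem it has a fixed point, and there $e(v)=u$.

Finally, shrink $U$ and $r_0$ so that $t_0+r_0<T$, and so that $C_i>a$ along all these trajectories for all $i\in\mathcal F(\bar p)$. □

**Algorithm 3.4 (Exactly Feasible Rounding).** Let $p=(t_0,x^0,a)\in U$, let $H$ bound $T-t_0$ on $U$, and let $N$ be so large that $r:=(c_1/(c_2N^2))^{1/s}\le r_0$.

1. Compute $(t_0+r,x^1)=\Phi_r(t_0,x^0)$.
2. Solve (RC-VC) for the shifted data $\Theta_N(p):=(t_0+r,\,x^1,\,a+c_1/N)$. Stop if this problem is infeasible.
3. Round the solution by Lemma 3.2, and let $y$ be the resulting trajectory on $[t_0+r,T]$.
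4. Prepend the control from Lemma 3.3 that steers $x^0$ to $y(t_0+r)$.

**Proposition 3.5.** *Unless it stops in step 2, Algorithm 3.4 returns a control that is feasible for (MIOCP), has at most $m+M^2N$ pieces, and has objective value $V(\Theta_N(p))$. In either case,*

$$V_K(p)\le V(\Theta_N(p))\qquad\text{for all }p\in U\text{ and }K\ge m+M^2N.\tag{3.4}$$

*Proof.* Step 4 is possible because $\|y(t_0+r)-x^1\|\le c_1N^{-2}=c_2r^s$. Both parts of the control satisfy the vanishing constraints at level $a$. The terminal state equals that of the relaxed solution, so it lies in $S$ and has the same objective value. If the algorithm stops in step 2, the right-hand side of (3.4) equals $2$. □

## 4. Upper Bound on the Mean Integrality Gap.

The function $V$ may be discontinuous, so (3.4) gives no estimate for individual data. After integration, however, the shift $\Theta_N$ can be moved from $V$ to a test function. The same device is used in the study of monotone sets in Carnot groups; see [5, §2.3].

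**Theorem 4.1 (Mean Integrality Gap).** *Let Assumption 2.1 hold and let $s\ge2$. Let $Q$ be a compact set of data, each of which satisfies the rank condition of step $s$. Then there is a constant $C$, independent of $S$ and $\phi$, such that*

$$\int_Q\big(V_K(p)-V(p)\big)\,dp\le C\,K^{-2/s}\qquad\text{for all }K\ge1 .$$

*Proof.* Cover $Q$ by finitely many neighborhoods $U$ from Lemma 3.3. Choose Lipschitz functions $\psi\ge0$, each compactly supported in one of them, whose sum is at least $1$ on $Q$. Since $V_K-V\ge0$, it suffices to estimate $\int\psi\,(V_K-V)$ for one such $\psi$. Since $V_K-V\le2$, it suffices to consider large $K$.

Put $N:=\lfloor(K-m)/M^2\rfloor$. By (3.4) and a change of variables,

$$\int\psi\,(V_K-V)\le\int\psi\,(V\circ\Theta_N-V)=\int V\cdot\Big((\psi\circ\Theta_N^{-1})\,|\det D\Theta_N^{-1}|-\psi\Big).$$

By part 1 of Lemma 3.3, the last factor is uniformly $\mathcal O(r+1/N)$. It is supported in a fixed bounded set, and $0\le V\le2$. The integral is therefore $\mathcal O(N^{-2/s}+N^{-1})=\mathcal O(K^{-2/s})$. None of the constants involves $S$ or $\phi$. □

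**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the following hold.*

1. *For $0<\varepsilon<1$, the set of $p\in Q$ for which (RC-VC) is feasible, but no feasible binary control with at most $K$ switches has objective value at most $V(p)+\varepsilon$, has measure at most $C\varepsilon^{-1}K^{-2/s}$.*
2. *For almost every $p\in Q$, we have $V_K(p)-V(p)=\mathcal O(K^{-2/s}\log^2K)$. In particular, $V_{\rm bin}(p)=V(p)$.*

*Proof.* Part 1 is Markov's inequality. For part 2, the series $\sum_{j\ge1}j^{-2}2^{2j/s}(V_{2^j}-V)$ has a finite integral over $Q$, so it converges almost everywhere. Monotonicity of $V_K$ in $K$ gives the claim. □

*Remark 4.3.* Step 3 can instead use the scheme (SUR-SOS-VC) of [12] on a grid of width $\bar\Delta$. Its integrated control deviation is at most $(M+1)\bar\Delta$ by [12, Thm. 8.3], so both errors in Lemma 3.2 become $\mathcal O(\bar\Delta)$. The same proof then gives a mean gap of $\mathcal O(\bar\Delta^{1/s})$, with all switches after the initial layer on the grid.

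*Remark 4.4.* The average over $a$ cannot be dropped. Take $\dot x=\pm1$, $S=\mathbb R$, $\phi=0$, and $C_\pm(t,x)=\max\{T-1-t,\,-|x|\}$. At level $a=0$, the state must vanish on $[T-1,T]$, so no binary control is feasible. Yet the rank condition holds and the relaxed problem is feasible whenever $|x^0|<T-1-t_0$.

## 5. A Family of Examples in the Spirit of Cesari.

Both negative results use one system. It first selects a direction $\theta$, and then converts the unavoidable oscillation of a binary control into a displacement along this direction.

Let $d\in\mathbb N$, $t_*:=2d+3$, $T:=t_*+4$, and $\kappa:=(T+2)^{-3}$. The state is $(\xi,\theta,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. The table lists the modes. Derivatives that are not shown are zero.

| modes | dynamics | constraint function $C_i$ |
|---|---|---|
| steering | one of $\xi,\theta_1,\dots,\theta_d$ has derivative $\pm1$ | $t_*-t$ |
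| rest | no motion | $t_*+2-t$ |
| chattering | $\dot\xi=\pm1,\quad\dot z=-\kappa\xi^2\theta$ | $t-t_*-1$ |

We consider data in the box

$$t_0\in[-1,0],\quad|a|\le\tfrac14,\quad|\xi^0|\le1,\quad\|\theta^0\|\le1,\quad z^0\in[0,1]^d.\tag{5.1}$$

**Lemma 5.1.** *For data in (5.1) and controls that satisfy the vanishing constraints, the following hold.*

1. *For every $\theta\in[-1,1]^d$, some relaxed control rests until time $1$ and ends at $(0,\theta,z^0)$.*
2. *Every measurable binary control gives $z(T)=z^0-\sigma\theta(T)$ for some $0<\sigma\le1$. If it has at most $K$ switches, then*
$$\sigma\ge\sigma_K:=\frac{\kappa}{12(K+1)^2}.$$

*Proof.* 1. Steer $(\xi,\theta)$ to the required values during $[1,2d+2]$, and rest until $t_*+\frac32$. Then use both chattering modes with weight $\frac12$, which keeps the state fixed because $\xi=0$.

2. Steering ends by time $t_*+\frac14$, and chattering cannot begin before $t_*+\frac34$. The formula therefore holds with $\sigma=\kappa\int\xi^2\,dt$, taken over the times at which a chattering mode is used. Since $|\xi|\le T+2$, we have $\sigma\le1$.

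On $[T-1,T]$ only the chattering modes are admissible. There $|\dot\xi|=1$ almost everywhere, so $\sigma>0$. A piece of length $l$ in this interval contributes at least $l^3/12$ to $\int\xi^2\,dt$. With at most $K+1$ pieces of total length $1$, convexity gives $\sigma\ge\sigma_K$. □

Suppose that the target requires $(z(T),\theta(T))\in\Gamma$. A relaxed control can succeed if $z^0$ is one of the points $z$ with $(z,\theta)\in\Gamma$. A binary control needs $z^0$ to lie on one of the segments $z+(0,1]\,\theta$. We therefore look for families of segments whose endpoints fill much of space, while the segments avoid these endpoints.

## 6. Tightness of the Exponent.

In this section we prove that the exponent in Theorem 4.1 cannot be increased.

**Theorem 6.1 (Lower Bound).** *Let $s\ge2$ and $\eta>0$. There is an instance of (MIOCP) with polynomial modes, affine constraint functions, a compact target, and $\phi=0$, together with a box $Q$ of data satisfying the rank condition of step $s$, such that for some $c_3>0$ and all $K\ge1$,*

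$$\big|\{p\in Q\mid V(p)=0\text{ and }V_K(p)=2\}\big|\ge c_3\,K^{-2/s-\eta}.$$

*In particular, $\int_Q(V_K-V)\ge 2c_3K^{-2/s-\eta}$. The state dimension depends on $\eta$.*

The proof needs a set of almost full dimension, each point of which is the tip of an almost conical region in its complement. We construct it from nested tubes, in the spirit of Perron tree constructions. In high dimension, the core of a tube carries almost none of its volume. We can therefore remove the cores at little cost and let the segments run through them.

**Lemma 6.2 (Large Sets with Thick Access).** *For every $\varepsilon>0$ there are $d\in\mathbb N$, $c_4>0$, a compact set $E\subset[0,1]^d$, and a continuous map $\theta:E\to[-1,1]^d$ such that*

$$\operatorname{dist}(z+\sigma\theta(z),E)\ge\tfrac1{100}\,\sigma^{1+\varepsilon}\qquad\text{for all }z\in E,\ 0<\sigma\le1,\tag{6.1}$$

$$\big|\{z\in[0,1]^d\mid\operatorname{dist}(z,E)\le\rho\}\big|\ge c_4\,\rho^{\varepsilon}\qquad\text{for all }0<\rho\le1 .\tag{6.2}$$

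*Proof.* *Parameters.* Choose integers $k$, then $B\ge32$, then $L\ge3$, so large that with $\gamma:=2^{-L}$,

$$B\le2^{\varepsilon L}\qquad\text{and}\qquad\big(1-4k\gamma-(\tfrac34)^k\big)\big(1-\tfrac1B\big)^k\ge2^{-\varepsilon}.\tag{6.3}$$

For $j\ge0$ put

$$\ell_j:=2^{-j}B^{-\lfloor j/L\rfloor},\qquad\beta_j:=\tfrac13\,2^j\ell_j .$$

Then $\gamma\ell_j=B\ell_{j+L}$, $\ \beta_{j+L}=\beta_j/B$, and $\ell_j\ge2^{-j(1+\varepsilon)}$.

*Construction.* Let $d:=kL+1$. Write points of $\mathbb R^d$ as $z=(w,y^0,\dots,y^{L-1})$, with $w\in\mathbb R$ and $y^b\in\mathbb R^k$. Generation $j$ acts on the block $b=j\bmod L$.

Let $\langle\cdot\rangle$ denote reduction modulo $\mathbb Z^k$ to $[-\frac12,\frac12)^k$. Signs are taken componentwise, with $\operatorname{sgn}0=1$. For every $z\in\mathbb R^d$, define slopes $\vartheta_j\in\mathbb R^k$ and positions $u_j\in\mathbb R^k$ by $\vartheta_j:=0$ for $j<L$, and

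$$u_j:=\Big\langle\frac{y^b-w\vartheta_j}{\ell_j}\Big\rangle,\qquad\vartheta_{j+L}:=\vartheta_j-\beta_j\operatorname{sgn}u_j .\tag{6.4}$$

The slopes of block $b$ converge to a limit $\vartheta^b$. For $j\equiv b\pmod L$,

$$\|\vartheta^b-\vartheta_{j+L}\|\le\tfrac1{31}\beta_j,\qquad\|\vartheta^b-\vartheta_j\|\le\tfrac{32}{31}\beta_j .\tag{6.5}$$

All slopes have norm less than $1$. Put $\theta(z):=(1,\vartheta^0,\dots,\vartheta^{L-1})$. Let $E$ be the set of $z\in[0,1]^d$ that satisfy, for every $j\ge0$,

$$\gamma\le|u_{j,\nu}|\le\tfrac12-\gamma\ \text{ for }1\le\nu\le k,\qquad\text{and}\qquad\|u_j\|\ge\tfrac38 .\tag{$G_j$}$$

Consider a convergent sequence in $E$. Induction over $j$ shows that its limit satisfies $(G_j)$, and that $\operatorname{sgn}u_j$ is eventually equal to its value at the limit. Hence $E$ is compact and, by (6.5), $\theta$ is continuous on $E$.

*Proof of (6.1).* Let $z\in E$. Choose $j$ with $2^{-j-1}<\sigma\le2^{-j}$, and let $b=j\bmod L$. Let $z'$ be any point within distance $\ell_j/100$ of $z+\sigma\theta(z)$. We show that $z'$ violates $(G_j)$.

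Let $i\le j$ with $i\equiv b\pmod L$, and suppose that $\vartheta_i(z')=\vartheta_i(z)$. This holds for $i=b$. Passing from $z$ to $z'$ changes the argument of $\langle\cdot\rangle$ in the definition of $u_i$ by

$$\frac{\sigma(\vartheta^b-\vartheta_i)}{\ell_i}+e_i,\qquad\|e_i\|\le\frac{\ell_j}{50\,\ell_i},\tag{6.6}$$

where the slopes are those of $z$.

If $i<j$, then $i\le j-L$. By (6.5), the change (6.6) then has norm at most $(\frac{32}{93}+\frac1{50})\gamma<\gamma$. Since $z$ satisfies $(G_i)$, the signs of $u_i$ are unchanged, and $\vartheta_{i+L}(z')=\vartheta_{i+L}(z)$. By induction, (6.6) also applies for $i=j$.

For $i=j$, the change equals $-\mu\operatorname{sgn}u_j$ with $\mu=2^j\sigma/3\in(\frac16,\frac13]$, up to an error of at most $\frac1{93}+\frac1{50}$. Since $\|u_j-\mu\operatorname{sgn}u_j\|\le\frac13$, we obtain

$$\|u_j(z')\|\le\tfrac13+\tfrac1{93}+\tfrac1{50}<\tfrac38 .$$

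Thus $z'\notin E$, and (6.1) follows from $\ell_j\ge\sigma^{1+\varepsilon}$.

*Proof of (6.2).* Fix $w\in[0,1]$. We construct nested finite families of closed boxes with disjoint interiors, starting from $[0,1]^{kL}$. Each box is a product of $L$ cubes in $\mathbb R^k$. After step $j$, conditions $(G_0),\dots,(G_j)$ hold on every box, and the signs of $u_0,\dots,u_j$ are constant on it.

At step $j$, the slope $\vartheta_j$ is constant on each current box. Subdivide its factor $b=j\bmod L$ by the grid $w\vartheta_j+\gamma\ell_j\mathbb Z^k$. Keep the closed grid cubes that lie inside this factor and on which $(G_j)$ holds.

The numbers $\frac38$ and $\frac12$ are multiples of $\gamma$. So in each cell of the coarser grid $w\vartheta_j+\ell_j\mathbb Z^k$, the cubes satisfying $(G_j)$ fill a fraction of at least $1-4k\gamma-(\frac34)^k$. If $j<L$, the factor is tiled by such cells. If $j\ge L$, it has side length $\gamma\ell_{j-L}=B\ell_j$ and contains at least $(B-1)^k$ complete cells. By (6.3), every box retains at least the fraction $2^{-\varepsilon}$ of its volume.

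After step $J\ge L$, the boxes have total volume at least $2^{-\varepsilon(J+1)}$ and side lengths at most $2^{-J}$. Each box contains a nested sequence of later boxes, and hence a point $y$ with $(w,y)\in E$. Take $J=L+\lceil\log_2(1/\rho)\rceil$ and integrate over $w$. This gives (6.2) with $c_4=2^{-\varepsilon(L+2)}$. □

*Proof of Theorem 6.1.* Choose $\varepsilon>0$ with

$$2(1+\varepsilon)\big(\tfrac1s+\varepsilon\big)\le\tfrac2s+\eta,$$

and take $d$, $E$, and $\theta(\cdot)$ from Lemma 6.2. Add a state $\lambda$ to the system of Section 5. Add the following modes, all with constraint function $t_*-t$:

$$\dot\lambda=1;\qquad\qquad\dot\lambda=1,\quad\dot z_\nu=\pm\lambda^{s-1}\qquad(1\le\nu\le d).$$

Let $Q$ be given by (5.1) and $\lambda^0\in[-1,0]$, and let

$$S:=\{\lambda=0,\ \xi=0,\ z\in E,\ \theta=\theta(z)\}.$$

The rest mode, the steering modes, and the new modes are strictly admissible on $Q$. Their fields span $\partial_t,\partial_\lambda,\partial_\xi$, and all $\partial_{\theta_\nu}$. Moreover,

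$$\operatorname{ad}^{\,s-1}_{\partial_t+\partial_\lambda}\big(\partial_t+\partial_\lambda+\lambda^{s-1}\partial_{z_\nu}\big)=(s-1)!\,\partial_{z_\nu}.$$

So the rank condition of step $s$ holds on $Q$.

Along a feasible trajectory, $\lambda$ increases from $\lambda^0$ to $0$. The displacement $\Delta$ of $z$ caused by the new modes therefore satisfies

$$\sum_\nu|\Delta_\nu|\le\int_{\lambda^0}^0|\lambda|^{s-1}\,d\lambda=|\lambda^0|^s/s .$$

Conversely, every such $\Delta$ can be produced during $[0,1]$ while $\lambda$ is brought to $0$. To do so, divide $[\lambda^0,0]$ among the new modes.

Put $\rho:=\sigma_K^{1+\varepsilon}/(500\,d\,s)$. Consider the data in $Q$ with

$$\operatorname{dist}(z^0,E)\le\rho,\qquad2d\rho\le|\lambda^0|^s/s\le4d\rho .\tag{6.7}$$

For these data, the new modes can move $z$ into $E$. Part 1 of Lemma 5.1 then gives $V=0$.

Suppose that a binary control with at most $K$ switches were feasible, and let $z:=z(T)\in E$. The argument for part 2 of Lemma 5.1 gives $z+\sigma\theta(z)=z^0+\Delta$ with $\sigma_K\le\sigma\le1$. Hence

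$$\operatorname{dist}(z+\sigma\theta(z),E)\le(4d+1)\rho<\tfrac1{100}\,\sigma_K^{1+\varepsilon},$$

which contradicts (6.1). Thus $V_K=2$ on the set (6.7).

By (6.2), this set has measure at least a constant times $\rho^{\varepsilon+1/s}$. Since $\rho$ is of order $K^{-2(1+\varepsilon)}$, the claim follows. □

*Remark 6.3.* If the target may depend on $K$, it can be taken finite. The proof is unchanged when $E$ is replaced, in the definition of $S$, by a finite $\rho$-dense subset. So the exponent of a bound that is uniform in $S$ is already sharp for finite targets.

## 7. The Integrality Gap Without the Rank Condition.

Definition 2.4 counts only the modes that are admissible at the initial point. This restriction is essential.

**Theorem 7.1 (An Integrality Gap of Probability One).** *There is an instance of (MIOCP) with $n=7$, polynomial modes, affine constraint functions, an affine objective, and a closed target, together with a box $Q$ of data with nonempty interior, such that*

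$$V(p)=0\ \text{ for every }p\in Q,\qquad V_{\rm bin}(p)=1\ \text{ for almost every }p\in Q .$$

*The brackets of length at most $4$ of the fields of all modes span $\mathbb R^{1+n}$ at every point. Hence, if the vanishing constraints are deleted, the mean integrality gap on $Q$ is $\mathcal O(K^{-1/2})$.*

Every closed set is the zero set of a smooth function, so the terminal constraint can be written as one smooth equation.

The target is built from a compact version of Nikodym's set [16]. Such families of segments are known; see [9] and the Baire category constructions in [8]. We give a short proof in $\mathbb R^3$ by the classical Venetian blind method. For $G\subset\mathbb R^3\times\mathbb R^2$, write

$$\mathcal N(G,\sigma_0):=\{z+\sigma\,(1,\vartheta)\mid(z,\vartheta)\in G,\ \sigma_0\le\sigma\le1\}.$$

We call the projection of $G$ to $\mathbb R^3$ its *base*.

**Lemma 7.2.** *For all $\eta,\sigma_0\in(0,1)$ there is a compact set $G\subset\mathbb R^3\times[-\eta,\eta]^2$ with base $[0,1]\times[-2,2]^2$ and $|\mathcal N(G,\sigma_0)|\le\eta$.*

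*Proof.* Let $N\ge2/\sigma_0$ be an integer. Put $h_i:=\sigma_0/2+i/N$ for $1\le i\le N$, and $\chi:=1+2/(N\sigma_0)$. For $h\in\mathbb R$, let $P_h(u,v):=u+hv$. The *width* of a segment in the $(u,v)$-plane is its extent in $u$.

Start with $\Lambda_0:=[-2,2]\times\{0\}$. To obtain $\Lambda_i$, cut $\Lambda_{i-1}$ into finitely many short segments. Replace each by the segment with the same midpoint, with slope $dv/du=-1/h_i$, and with $\chi$ times the width. The total width never exceeds $W:=4e^{2/\sigma_0}$.

For $-1/N\le h\le0$, the map $P_h$ sends each of these segments to an interval whose length lies between its width and $\chi$ times its width. The image of a new segment therefore contains the image of the segment it replaces. Hence

$$P_h(\Lambda_N)\supseteq[-2,2]\qquad\text{for }-1/N\le h\le0 .\tag{7.1}$$

Every $h\in[\sigma_0/2,1]$ is within $1/N$ of some $h_i$. The images of the segments of $\Lambda_i$ under $P_h$ then have total length at most

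$$W\,|1-h/h_i|\le2W/(N\sigma_0).$$

By cutting finely enough at each step, we keep $\Lambda_N$ in as small a neighborhood of each earlier $\Lambda_i$ as we wish. We can thus arrange that $|v|\le\eta$ on $\Lambda_N$, and that

$$|P_h(\Lambda_N)|\le A/N\qquad\text{for }\sigma_0/2\le h\le1,\quad\text{where }A:=2W/\sigma_0+1 .\tag{7.2}$$

For $1\le l\le N$, let $G_l$ be the set of $((w,y),\vartheta)$ with $w\in[\frac{l-1}N,\frac lN]$, $y\in[-2,2]^2$, and

$$\big(y_\nu+(\tfrac lN-w)\vartheta_\nu,\ \vartheta_\nu\big)\in\Lambda_N\qquad\text{for }\nu=1,2 .$$

The union $G$ of the sets $G_l$ is compact. By (7.1), it has the required base.

Every point of $\mathcal N(G_l,\sigma_0)$ has the form $(l/N+h,y')$, with $\sigma_0/2\le h\le1$ and $y'\in P_h(\Lambda_N)^2$. By (7.2), $|\mathcal N(G_l,\sigma_0)|\le A^2/N^2$. Thus $|\mathcal N(G,\sigma_0)|\le A^2/N$, which is at most $\eta$ for large $N$. □

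**Lemma 7.3 (A Compact Nikodym Family).** *There is a compact set $G\subset\mathbb R^3\times[-1,1]^2$ with base $[0,1]^3$ such that $\mathcal N:=\bigcup_{0<\sigma_0<1}\mathcal N(G,\sigma_0)$ has measure zero.*

*Proof.* Let $O_1:=\mathbb R^3\times(-1,1)^2$. For $j\ge2$, suppose that $O_{j-1}\subseteq O_1$ is open and that its base contains $[0,1]^3$. By compactness, we can divide $[0,1]^3$ into finitely many closed cubes $D$, and choose slopes $\vartheta_D$ and $\eta>0$, such that

$$D\times\big(\vartheta_D+[-\eta,\eta]^2\big)\subset O_{j-1}.$$

The shear $(w,y)\mapsto(w,y-w\vartheta_D)$ preserves volume, subtracts $\vartheta_D$ from all slopes, and maps $D$ into $[0,1]\times[-2,2]^2$. Apply Lemma 7.2 in these coordinates, with $\eta$ small enough, and restrict the base to $D$. Taking the union over $D$ gives a compact set $G'\subset O_{j-1}$ with base $[0,1]^3$ and $|\mathcal N(G',1/j)|<1/j$.

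Since $\mathcal N(G',1/j)$ is compact, $G'$ has a bounded open neighborhood $O_j$ with $\overline{O_j}\subset O_{j-1}$ and $|\mathcal N(\overline{O_j},1/j)|<1/j$. Put

$$G:=\big([0,1]^3\times\mathbb R^2\big)\cap\bigcap_{j\ge2}\overline{O_j}.$$

Each fiber of $G$ over $[0,1]^3$ is a nested intersection of nonempty compact sets, so the base of $G$ is $[0,1]^3$. For every $\sigma_0$ and all large $j$, we have $|\mathcal N(G,\sigma_0)|<1/j$. Hence $\mathcal N$ is a countable union of null sets. □

*Proof of Theorem 7.1.* Use the system of Section 5 with $d=3$, and let $Q$ be the box (5.1). With $G$ from Lemma 7.3, put

$$S:=\{\xi=0,\ \theta=(1,\vartheta),\ (z,\vartheta)\in G\}\ \cup\ \{\theta_1=2\},\qquad\phi:=\theta_1-1 .$$

The objective is $0$ on the first part of $S$ and $1$ on the second.

Since $G$ has base $[0,1]^3$, part 1 of Lemma 5.1 gives $V=0$ on $Q$. By part 2 of that lemma, a binary control can end in the first part of $S$ only if $z^0\in\mathcal N$. This excludes almost all data.

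A binary control can always reach the second part of $S$. It steers $\theta_1$ to $2$, rests until $t_*+\frac32$, and then uses one chattering mode. Hence $V_{\rm bin}=1$ almost everywhere on $Q$.

Finally, the rest and steering fields span $\partial_t$, $\partial_\xi$, and all $\partial_{\theta_\nu}$. If $X$ is a chattering field, then

$$\big[\partial_t+\partial_{\theta_\nu},\,[\partial_t+\partial_\xi,\,[\partial_t+\partial_\xi,\,X]]\big]=-2\kappa\,\partial_{z_\nu}.$$

This proves the spanning property. With $C_i\equiv1$, Theorem 4.1 applies with $s=4$. □

## 8. Summary and Outlook.

The ε-feasible rounding of [12] can be made exactly feasible, and its average cost is governed by one integer. If the initially admissible modes of a smooth system span space-time by brackets of length at most $s\ge2$, then $K$ switches leave a mean integrality gap of $\mathcal O(K^{-2/s})$. The exponent is optimal over all state dimensions and closed targets. If vanishing constraints withhold modes needed for this rank condition, Cesari's gap can occur for almost all data. Rates that depend on the bracket length also occur in the asymptotic geometry of nilpotent groups [6], and the constructions above may be of use there.

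Three questions remain open. First, our lower bound concerns the mean gap and uses a growing state dimension. We do not know the best exponent in a fixed dimension, or the best rate for almost every individual instance. Second, Theorem 4.1 averages over the initial time, and we do not know the best bound for a prescribed horizon. Third, the proof of Theorem 7.1 needs an irregular target. We do not know whether a gap on a set of data of positive measure can occur when the modes are polynomial and all constraints are semialgebraic.

## REFERENCES

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[2] N. Augier, M. Korda, and R. Rios-Zertuche, *Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control*, arXiv:2503.13780, 2025.

[3] N. Augier, M. Korda, and R. Rios-Zertuche, *Young measure relaxation gaps for controllable systems with smooth state constraints*, arXiv:2503.13776, 2025.

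[4] D. Barilari and F. Boarotto, *On the set of points of smoothness for the value function of affine optimal control problems*, SIAM J. Control Optim., 56 (2018), arXiv:1610.07556.

[5] C. Bellettini and E. Le Donne, *Sets with constant normal in Carnot groups: properties and examples*, Comment. Math. Helv., 96 (2021), arXiv:1910.12117.

[6] E. Breuillard and E. Le Donne, *On the rate of convergence to the asymptotic cone for nilpotent groups and subFinsler geometry*, Proc. Natl. Acad. Sci. USA, 110 (2013), pp. 19220–19226.

[7] L. Cesari, *Optimization — Theory and Applications*, Springer, 1983.

[8] A. Chang, M. Csörnyei, K. Héra, and T. Keleti, *Small unions of affine subspaces and skeletons via Baire category*, Adv. Math., 328 (2018), pp. 801–821.

[9] K. J. Falconer, *Sets with prescribed projections and Nikodym sets*, Proc. London Math. Soc., 53 (1986), pp. 48–64.

[10] G. Fusco and M. Motta, *Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints*, SIAM J. Control Optim., 60 (2022), arXiv:2102.01467.

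[11] D. Henrion and M. Korda, *Convex computation of the region of attraction of polynomial control systems*, IEEE Trans. Automat. Control, 59 (2014), pp. 297–312.

[12] C. Kirches, F. Lenders, and P. Manns, *Approximation properties and tight bounds for constrained mixed-integer optimal control*, SIAM J. Control Optim., 58 (2020), pp. 1371–1402. Statement numbers refer to the preprint version.

[13] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974), pp. 43–52.

[14] P. Manns, C. Kirches, and F. Lenders, *Approximation properties of sum-up rounding in the presence of vanishing constraints*, Math. Comp., 90 (2021), pp. 1263–1296.

[15] A. Nagel, E. M. Stein, and S. Wainger, *Balls and metrics defined by vector fields I: Basic properties*, Acta Math., 155 (1985), pp. 103–147.

[16] O. Nikodym, *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fund. Math., 10 (1927), pp. 116–168.

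[17] M. Palladino and F. Rampazzo, *A geometrically based criterion to avoid infimum gaps in optimal control*, J. Differential Equations, 269 (2020), arXiv:1909.05385.

[18] M. Palladino and R. B. Vinter, *Minimizers that are not also relaxed minimizers*, SIAM J. Control Optim., 52 (2014), pp. 2164–2179.

[19] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), pp. 1–23.

[20] M. Stoll, *On the asymptotics of the growth of 2-step nilpotent groups*, J. London Math. Soc., 58 (1998), pp. 38–48.

[21] J. Warga, *Normal control problems have no minimizing strictly original solutions*, Bull. Amer. Math. Soc., 77 (1971), pp. 625–628.
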